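# Constrained Sampling without Learning the Multipliers: Optimal Rates for Moment Equalities

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how fast one can sample from the Kullback–Leibler (KL) projection of a distribution onto a set of moment equalities, uniformly in their number and conditioning. Cost is the number $K$ of draws from exponential tilts of the reference distribution. These are the outer iterations of the dual Langevin Monte Carlo algorithm of Chamon, Karimi, and Korba, whose KL guarantee has order $K^{-1/2}$. We show that this rate is optimal for estimating the Lagrange multipliers, but not for sampling. With a larger step size, the same scheme samples at rate $K^{-2/3}$ up to logarithms, and we prove that no rule for updating the multipliers does better. Over all algorithms, the minimax rate is $K^{-1+o(1)}$. It is attained by combining independent multiplier estimates, none of which needs to be accurate, in a rejection step.

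## 1 Introduction

Calibrating a probabilistic model to prescribed moments amounts to tilting it by the right Lagrange multipliers. Chamon, Karimi, and Korba [1] proposed to learn these multipliers while sampling, using one Langevin Monte Carlo (LMC) sample per dual update. The KL guarantees they state after $K$ iterations have order $K^{-1/2}$ up to logarithms [1, Thms. 3.3 and 3.6]. The same order appears in recent work on constrained diffusion models [2]. Appendix A reviews the literature.

The analysis of their dual LMC algorithm, which covers inequalities and leaves equalities open, has two steps. It first bounds the error of the sample *conditionally* on the random multipliers. It then passes to the law of the sample by Jensen's inequality. Such an argument cannot show that sampling is any easier than estimating the multipliers.

This paper shows that, for equality constraints, sampling is quadratically easier, and that dual updates alone capture only part of this gain (Table 1). The bounds depend neither on the number of constraints nor on the curvature of the dual problem. Our contributions are:

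- an analysis of dual LMC with equalities in which the bias is quadratic rather than linear in the step size (Section 3.1);
- a lower bound with the same exponent for every algorithm that returns a draw from an estimated tilt (Section 3.2);
- a sampler with error $K^{-1+o(1)}$, and a lower bound showing that this exponent is optimal (Section 3.3).

**Table 1.** Worst-case KL error after $K$ draws, for fixed $GB\ge1$ in Assumption 2.1.

| Task | Lower bound | Upper bound |
|---|---|---|
| Estimating the multipliers | $K^{-1/2}$ (Thm. 3.2) | $K^{-1/2}$ (argument of [1]) |
| Sampling from an estimated tilt | $K^{-2/3}$ (Thm. 3.2) | $(\log K/K)^{2/3}$ (Thm. 3.1) |
| Sampling by any method | $K^{-1}\log^{-3}K$ (Thm. 3.4) | $K^{-1+o(1)}$ (Thm. 3.3) |

## 2 Problem formulation

### 2.1 Constrained sampling and duality

Given a distribution $\pi$ on $\mathbb R^d$ and a function $h:\mathbb R^d\to\mathbb R^J$, we wish to sample from
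$$\mu^\star=\operatorname{argmin}_\mu\ \mathrm{KL}(\mu\|\pi)\quad\text{subject to}\quad \mathbb E_\mu[h]=0 .$$
For $\nu\in\mathbb R^J$, define the *tilt* $\mu_\nu=e^{-\nu^\top h}\pi/Z(\nu)$. Let $m(\nu)$ and $\Sigma(\nu)$ be the mean and covariance of $h$ under $\mu_\nu$.

**Assumption 2.1.** We have $\|h(x)\|\le G$ for all $x$, and $m(\nu^\star)=0$ for some $\nu^\star$ with $\|\nu^\star\|\le B$. The bounds satisfy $GB\ge1$.

Then $\mu^\star=\mu_{\nu^\star}$, and direct computation gives
$$D(\nu):=(\nu^\star-\nu)^\top m(\nu)=\mathrm{KL}(\mu_\nu\|\mu^\star)+\mathrm{KL}(\mu^\star\|\mu_\nu),\qquad \Big|\log\frac{d\mu_\nu}{d\mu_{\nu'}}\Big|\le2G\|\nu-\nu'\| .\tag{1}$$
Throughout, $c,C>0$ denote absolute constants that may change between occurrences.

### 2.2 Oracle model and dual ascent

An algorithm knows $h,G,B$ and accesses $\pi$ through $K$ adaptive *oracle calls*. Each call submits some $\nu$ and receives an independent draw from $\mu_\nu$. We distinguish three tasks.

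1. An **estimator** returns $\hat\nu$. Its error is $\mathbb E\,\mathrm{KL}(\mu_{\hat\nu}\|\mu^\star)$.
2. A **tilt sampler** computes $\hat\nu$ and returns a fresh draw from $\mu_{\hat\nu}$. Its error is $\mathrm{KL}(\mathbb E\mu_{\hat\nu}\|\mu^\star)$.
3. A **general sampler** returns any point $x$. Its error is $\mathrm{KL}(\mathrm{Law}(x)\|\mu^\star)$.

Algorithm 1 is [1, Alg. 2] written for equalities. In [1], step 1 is carried out by LMC under a log-Sobolev inequality (LSI).

> **Algorithm 1 (dual LMC).** Set $\nu_0=0$. For $k=0,\dots,K-1$:
> 1. Draw $x_k$, exactly or approximately, from $\mu_{\nu_k}$.
> 2. Set $\nu_{k+1}=\nu_k+\eta h(x_k)$.

With exact draws, expanding $\|\nu_{k+1}-\nu^\star\|^2$ and using (1) gives the counterpart of [1, Prop. D.1],
$$\frac1K\sum_{k<K}\mathbb E\,\mathrm{KL}(\mu_{\nu_k}\|\mu^\star)\le\frac{\eta G^2}{2}+\frac{B^2}{2\eta K}.\tag{2}$$
At the best step size, the right-hand side is $GB/\sqrt K$.

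## 3 Optimal rates

### 3.1 Dual LMC with large step sizes

The first term in (2) is due to fluctuations of $\nu_k$. To first order, these cancel in the law of $x_k$.

**Theorem 3.1.** *There is an absolute $c_0>0$ with the following property. Under Assumption 2.1, let $K\ge3$ and $1/K\le\eta G^2\le c_0(K\log^2K)^{-1/3}$. Suppose that the law $\hat\mu_k$ of $x_k$ given the past satisfies $\mathrm{KL}(\hat\mu_k\|\mu_{\nu_k})\le(\eta G^2)^2$. Then*
$$\frac1K\sum_{k<K}\mathrm{KL}(\mathrm{Law}(x_k)\|\mu^\star)\le C\,GB\,(\eta G^2\log K)^2+\frac{2B^2}{\eta K}.$$
*At the largest admissible step size, this is at most $C(GB)^2(\log K/K)^{2/3}$.*

The proof is in Appendix B. At this step size, the noise in $\nu_k$ can have a norm that grows polynomially in $K$, which rules out a Taylor expansion in norm. We show instead that the noise is small in the direction $h(x)$ for almost all $x$.

### 3.2 A lower bound for all dual updates

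**Theorem 3.2.** *Let $GB\ge1$ and $K\ge16G^2B^2$. For every algorithm that computes $\hat\nu$ from $K$ oracle calls:*

*(i) some instance satisfying Assumption 2.1 has $\mathbb E\,\mathrm{KL}(\mu_{\hat\nu}\|\mu^\star)\ge c\,GB/\sqrt K$;*

*(ii) some instance satisfying Assumption 2.1 has $\mathrm{TV}(\mathbb E\mu_{\hat\nu},\mu^\star)\ge c\,(G^2B^2/K)^{1/3}$, and hence $\mathrm{KL}(\mathbb E\mu_{\hat\nu}\|\mu^\star)\ge c\,(G^2B^2/K)^{2/3}$.*

The instances, constructed in Appendix C, have smooth potentials and constraints, and their bounded tilts satisfy a dimension-free LSI. Part (i) shows that (2) is sharp. Taking $\hat\nu$ uniformly among the iterates, part (ii) and the convexity of KL show that the exponent in Theorem 3.1 is sharp. Mini-batches, momentum, extragradient steps, and Newton steps on the multipliers cannot improve it.

The obstruction is that $\mu_\nu(h=0)=\pi(h=0)/Z(\nu)$ is *maximized* at $\nu^\star$. Every error in $\hat\nu$ removes mass from this set, so these errors cannot cancel. A tilt sampler therefore pays for the variance of $\hat\nu$ as well as for its bias.

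### 3.3 Sampling with a debiased rejection step

A rejection step avoids this cost. Rescale $h$ so that $G=1$, and let $\nu_{(b)}$ minimize $\log Z(\nu)+\|\nu\|^2/(2b)$. To reach error $\epsilon$, it suffices to sample from the tilt at $\nu_{(\beta)}$ with $\beta=B^2/\epsilon$. Set
$$L=\lceil\sqrt{\log\beta}\,\rceil,\qquad r=e^{-10L},\qquad\kappa=1+4\beta,\qquad n=\lceil30^L\kappa/r^3\rceil .$$
Let $\phi=(1,h)$, write $[u]$ for $u$ clipped to $[-2r,2r]$, and define
$$F(u^1,\dots,u^L)=1-u^1+\sum_{k=2}^L\frac{(-1)^k}{k!}[u^1]\cdots[u^k].$$
If the $u^j$ are independent, small, and have mean $u$, then $\mathbb EF$ is a Taylor polynomial of $e^{-u}$. Their variance does not enter.

> **Algorithm 2 (debiased sampler).** Set $w=0$ and $b=r/10$. A *batch* consists of $n$ fresh draws from $\mu_w$.
> 1. Draw a pilot batch and let $\hat S$ be its average of $\phi\phi^\top$. Set $\Lambda=\mathrm{diag}(0,\mathrm I_J/b)$.
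> 2. If $b<\beta$, add the last $J$ coordinates of $\mathrm{Est}(L)$ to $w$ and project $w$ onto the ball of radius $12\sqrt\beta$. Then replace $b$ by $\min(\beta,be^{r/(10B)})$ and go to step 1.
> 3. Repeat up to $\lceil4\log\beta\rceil$ times: draw $x\sim\mu_w$ and independent $\Theta^1,\dots,\Theta^L\sim\mathrm{Est}(L)$, and return $x$ with probability $\frac12F(\phi(x)^\top\Theta^1,\dots,\phi(x)^\top\Theta^L)$, clipped to $[0,1]$.
> 4. If all trials fail, return a draw from $\mu_w$.
>
> **Subroutine.** $\mathrm{Est}(0)=0$. For $\ell\ge1$, $\mathrm{Est}(\ell)$ draws independent $\Theta^1,\dots,\Theta^L\sim\mathrm{Est}(\ell-1)$ and a batch $x_1,\dots,x_n$. With $\phi_i=\phi(x_i)$, it returns
> $$\mathcal T(\Theta^1,\dots,\Theta^L)=(\hat S+\Lambda)^{-1}\Big(\hat S\Theta^1-(1,w/b)+\frac1n\sum_i\phi_iF(\phi_i^\top\Theta^1,\dots,\phi_i^\top\Theta^L)\Big).$$

**Theorem 3.3.** *Under Assumption 2.1, let $\epsilon$ be below an absolute constant and let $\beta=G^2B^2/\epsilon$. The output $x$ of Algorithm 2 satisfies $\mathrm{KL}(\mathrm{Law}(x)\|\mu^\star)\le\epsilon$. On every run, the number of oracle calls is at most*
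$$\frac{(GB)^3}{\epsilon}\exp\big(C\sqrt{\log\beta}\,\log\log\beta\big).$$

Controlling the estimates in Euclidean norm would require batches of size $\beta^2$, which gives back the rate in (2). Algorithm 2 uses batches of size $\beta^{1+o(1)}$. Clipping makes its recursion a strong contraction, so it forgets its starting point. We can therefore analyze it as if it had started at the solution, where clipping almost never occurs and the estimates are nearly unbiased.

**Theorem 3.4.** *Let $GB\ge1$ and let $K$ exceed an absolute constant. Every general sampler making $K$ oracle calls has error at least $c/(K\log^3K)$ on some instance satisfying Assumption 2.1 with $d=J=1$.*

Both theorems are proved in Appendix D.

## 4 Conclusion

For moment equalities, the optimal exponents for estimating the multipliers, sampling from an estimated tilt, and unrestricted sampling are $1/2$, $2/3$, and $1$. Our upper bounds do not cover inequalities or the single-loop algorithm of [1], and the dependence of the sampling rates on $GB$ is not matched. We also count oracle calls rather than gradients. The multipliers visited need not stay bounded as $K$ grows, so an LMC implementation requires an LSI for the corresponding tilts.

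## A Related work

Sampling under moment constraints was studied with exact expectations in [3] and with sampled dual updates in [1]. Dimension-free rates of order $K^{-1/2}$ are also standard in maximum entropy estimation [4]. Faster rates are classical when $J$ is fixed and $\Sigma(\nu^\star)$ is invertible [5], but their constants depend on both.

Under strong convexity, stochastic gradient iterates have bias of order $\eta$ and fluctuations of order $\sqrt\eta$ [6]. A similar squaring of the KL error occurs for marginals of mean-field particle systems [7]. Theorem 3.1 obtains this effect without curvature. Its proof uses the linearization of [5] and a directional bound similar to that for the self-balancing walk [8]. Trading bias against variance through information inequalities, as in Theorem 3.2, is a known technique [9].

Algorithm 2 borrows three devices. Products of independent estimates are used to debias exponentials in exact and high-accuracy simulation [10, 11]. Nested independent copies appear in Picard schemes [12]. Approximate Newton steps along a regularization path appear in [13]. The closest statistical results concern debiasing with many parameters. Higher-order influence functions handle linear projections with nearly as many parameters as samples [14], while the jackknife handles nonlinear estimating equations with about $n^{2/3}$ parameters [15]. Algorithm 2 treats a nonlinear equation whose effective dimension can be $n^{1-o(1)}$.

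## B Proofs from Section 3.1

In all proofs we take $G=1$ by rescaling. We repeatedly use $e^u\le1+u+u^2$ for $u\le1$. Together with the Donsker–Varadhan inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\varphi$, it gives
$$\mathbb E_P\varphi-\mathbb E_Q\varphi\le\mathrm{KL}(P\|Q)+\mathbb E_Q\varphi^2\qquad\text{for }|\varphi|\le1.\tag{3}$$

**Proof of Theorem 3.1.** We compare with exact dual ascent, $\bar\nu_{k+1}=\bar\nu_k+\eta m(\bar\nu_k)$ with $\bar\nu_0=0$. Since $\log Z$ is convex and $1$-smooth, $\|m(\nu)\|^2\le D(\nu)$. Hence $\|\bar\nu_k-\nu^\star\|^2$ decreases by at least $\eta D(\bar\nu_k)$ at step $k$, and
$$\|\bar\nu_k-\nu^\star\|\le B,\qquad\sum_kD(\bar\nu_k)\le B^2/\eta .\tag{4}$$

Write $p_k=\mu_{\bar\nu_k}$, $\Sigma_k=\Sigma(\bar\nu_k)$, $h_k=h-m(\bar\nu_k)$, and $q_k=d\mu_{\nu_k}/dp_k$. Let $\omega=A\sqrt{\eta\log K}$, where the absolute constant $A\ge1$ is fixed in Lemma B.2. Then $K^{-2}\le\eta^2\le\omega^4$. Choosing $c_0$ after $A$, we can make $\omega$ and $\eta K\omega^4$ as small as needed. The constants $c,C$ in the two lemmas do not depend on $A$.

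With $\xi_k=h(x_k)-\mathbb E_{\hat\mu_k}h$, define the linearized noise by $\zeta_0=0$ and
$$\zeta_{k+1}=(\mathrm I-\eta\Sigma_k)\zeta_k+\eta\xi_k\mathbf 1(k<T),\qquad z_k=\zeta_k^\top h_k .$$
Here $T$ is the first $k$ such that $\int_{|z_k|>\omega}e^{2|z_k|}dp_k>K^{-2}$.

**Lemma B.1.** *For $k<T\wedge K$ we have $q_k\le Ce^{|z_k|}$. Moreover, $\sum_{k<T\wedge K}\|q_k-1+z_k\|^2_{L^2(p_k)}\le CK\omega^4$ almost surely.*

**Lemma B.2.** *For $A$ large enough, $\mathbb P(T<K)\le K^{-3}$.*

We first derive the theorem. Let $P_k=\mathbb E[\hat\mu_k\mid k<T]$ and $Q_k=\mathbb E[\mu_{\nu_k}\mid k<T]$. For each $x$, we have $\mathbb Ez_k(x)=0$ and $|z_k(x)|\le4K$. Lemma B.2 thus gives $|\mathbb E[z_k(x)\mid k<T]|\le CK^{-2}$. By Lemma B.1 and Jensen's inequality,
$$\sum_{k<K}\chi^2(Q_k\|p_k)\le CK\omega^4 .$$
Joint convexity gives $\mathrm{KL}(P_k\|Q_k)\le\eta^2$. Donsker–Varadhan with $\varphi=\log(dQ_k/dp_k)$ then yields
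$$\mathrm{KL}(P_k\|p_k)\le2\eta^2+\chi^2(Q_k\|p_k).$$

Next, let $t=\log(dp_k/d\mu^\star)$. By (1) and (4), $|t|\le2B$ and
$$D(\bar\nu_k)=\mathbb E_{p_k}[t(1-e^{-t})]\ge\mathbb E_{p_k}[t^2]/(1+2B).$$
Applying (3) to $t/(1+2B)$, we get
$$\mathrm{KL}(P_k\|\mu^\star)=\mathrm{KL}(P_k\|p_k)+\mathbb E_{P_k}t\le(2+2B)\mathrm{KL}(P_k\|p_k)+2D(\bar\nu_k).$$
Finally, $\mathrm{KL}(\hat\mu_k\|\mu^\star)\le\eta^2+2(B+K)$ always holds by (1). By convexity and Lemma B.2,
$$\mathrm{KL}(\mathrm{Law}(x_k)\|\mu^\star)\le\mathrm{KL}(P_k\|\mu^\star)+CB\eta^2 .$$
Averaging over $k$ and using (4) proves the theorem. ∎

**Proof of Lemma B.1.** Let $\rho_k=\nu_k-\bar\nu_k-\zeta_k$, so that $\rho_0=0$. Fix $k<T\wedge K$ and assume inductively that $\|\rho_k\|\le1$. Write $z=z_k$ and $y=\rho_k^\top h_k$. Both have mean zero under $p_k$, and $|y|\le2$. Norms of functions are taken in $L^2(p_k)$.

The density $q^0=e^{-y}/\mathbb E_{p_k}e^{-y}$ satisfies
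$$q^0\le e^2,\qquad\|q^0-1\|\le C\|y\|,\qquad\mathbb E_{p_k}[yq^0]\le-c\|y\|^2,$$
the last because $y(e^{-y}-1)\le-cy^2$. Consider the identity
$$q^0e^{-z}-q^0+z=q^0(e^{-z}-1+z)-(q^0-1)z .$$
Splitting at $|z|=\omega$ and using $k<T$, the right-hand side has norm at most $C\omega(\omega+\|y\|)$. The same bound holds for its mean, which is $\mathbb E_{p_k}[q^0e^{-z}]-1$. Since $q_k$ is the normalization of $q^0e^{-z}$, we obtain $q_k\le Ce^{|z|}$ and
$$\|q_k-q^0+z\|\le C\omega(\omega+\|y\|).$$
For small $\omega$, it follows that
$$\|q_k-1+z\|\le C(\omega^2+\|y\|),\qquad\mathbb E_{p_k}[y(q_k-1+z)]\le-c\|y\|^2+C\omega^4.\tag{5}$$
The bound on $q_k$ also gives, for every $v$,
$$\mathbb E_{\mu_{\nu_k}}(v^\top h_k)^2\le Cv^\top\Sigma_kv+CK^{-2}\|v\|^2.\tag{6}$$

With $e_k=\mathbb E_{\hat\mu_k}h-m(\nu_k)$, the remainder evolves as
$$\rho_{k+1}=\rho_k+\eta\,\mathbb E_{p_k}[h_k(q_k-1+z)]+\eta e_k .$$
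Pinsker's inequality gives $\|e_k\|^2\le2\eta^2$. For $0<a\le1/2$, applying (3) to $ay$ and using (6) gives
$$\rho_k^\top e_k\le\eta^2/a+Ca(\|y\|^2+K^{-2}).$$
Take $a$ to be a small absolute constant, expand the square, and use (5) and $\Sigma_k\preceq\mathrm I$. This yields
$$\|\rho_{k+1}\|^2\le\|\rho_k\|^2-c\eta\|y\|^2+C\eta\omega^4 .$$
Since $C\eta K\omega^4\le1$, the induction closes. Summing over $k$ bounds the sum of the $\|y\|^2$ by $CK\omega^4$, and (5) concludes. ∎

**Proof of Lemma B.2.** Fix $k<K$ and $v$. Let $v_{k-1}=v$ and $v_{j-1}=(\mathrm I-\eta\Sigma_j)v_j$. These vectors are deterministic, and
$$v^\top\zeta_k=\eta\sum_{j<k}v_j^\top\xi_j\mathbf 1(j<T).$$
Since $\|v_{j-1}\|^2\le\|v_j\|^2-\eta v_j^\top\Sigma_jv_j$, we have $\eta\sum_jv_j^\top\Sigma_jv_j\le\|v\|^2$.

Apply (3) to $(v_j^\top h_j)^2/(4\|v\|^2)$ and use (6). For $j<T$, the conditional variance of $v_j^\top\xi_j$ is then at most $Cv_j^\top\Sigma_jv_j+C\eta^2\|v\|^2$. The martingale increments are bounded by $2\eta\|v\|$, and $\eta^3K\le1$. Therefore
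$$\mathbb Ee^{v^\top\zeta_k}\le e^{C\eta\|v\|^2}\qquad\text{for }\|v\|\le1/(2\eta).$$
Take $v=\pm sh_k(x)$ with $s=\sqrt{\log K/\eta}\ge4$. For large $A$,
$$\mathbb E\int_{|z_k|>\omega}e^{2|z_k|}dp_k\le2K^Ce^{-s\omega/2}=2K^{C-A/2}\le K^{-6}.$$
Markov's inequality and a union bound over $k$ finish the proof. ∎

## C Proofs from Section 3.2

**Proof of Theorem 3.2.** Let $J\ge4B^2$ and let $\gamma$ be the standard Gaussian on $\mathbb R^{1+J}$, with coordinates $x^{(0)},\dots,x^{(J)}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$h_j(x)=\chi(x^{(0)})\sin(x^{(j)})/\sqrt J,\qquad\gamma_a=e^{a^\top h}\gamma/Z_a .$$
The instances are $\pi=\gamma_\theta$ with $\|\theta\|\le B$. They have $\nu^\star=\theta$, $\mu^\star=\gamma$, and $\mu_\nu=\gamma_{\theta-\nu}$. Their potentials are $CB$-smooth, and $\gamma_a$ satisfies an LSI with constant $e^{-2\|a\|}$ by the Holley–Stroock perturbation theorem.

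Let $s=\|a\|/\sqrt J$. Under $\gamma$, the variable $a^\top h$ is symmetric and its variance is a fixed positive multiple of $s^2$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $s^2$. Hence
$$\mathbb E_\gamma|a^\top h|\ge cs,\qquad\Big\|\frac{d\gamma_a}{d\gamma}-1-a^\top h\Big\|_{L^1(\gamma)}\le Cs^2\ \text{ for }s\le2.\tag{7}$$
The first bound follows by comparing second and fourth moments, and the second from $|e^u-1-u|\le u^2e^{|u|}$. Moreover, $Z_a=\mathbb E_\gamma\cosh(a^\top h)\ge1+cs^2$, so
$$\gamma(x^{(0)}\le0)-\gamma_a(x^{(0)}\le0)=\tfrac12(1-1/Z_a)\ge c\min(s^2,1).\tag{8}$$

Now put $a=\theta-\hat\nu$. Define the truncated estimator $\tilde\nu=\hat\nu\,\mathbf 1(\|\hat\nu\|\le\sqrt J)$ and its error $\tilde a=\theta-\tilde\nu$.

**Lemma C.1.** *For some $\|\theta\|\le B$, either $\|\mathbb E\tilde a\|\ge B/2$ or $\mathbb E\|\tilde a\|^2\ge J^2/(4K)$.*

Fix this $\theta$. We always have $\|\tilde a\|\le\frac32\sqrt J$, and $\tilde a\ne a$ implies $s\ge\frac12$. By (7), both $\|\tilde a\|^2/J$ and $\|d\gamma_a/d\gamma-1-\tilde a^\top h\|_{L^1(\gamma)}$ are therefore at most $C\min(s^2,1)$. Let $V=\mathbb E\min(s^2,1)$.

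(i) Using (7) for small $s$ and (8) otherwise, $\mathrm{TV}(\gamma_a,\gamma)\ge c\min(s,1)$. Pinsker's inequality and Lemma C.1 give
$$\mathbb E\,\mathrm{KL}(\mu_{\hat\nu}\|\mu^\star)\ge cV\ge c\,\mathbb E\|\tilde a\|^2/J\ge c\min(B^2/J,\,J/K).$$
Take $J=\lceil B\sqrt K\rceil$.

(ii) Let $\Delta=\mathrm{TV}(\mathbb E\gamma_a,\gamma)$. Averaging (8) gives $V\le C\Delta$, hence $\mathbb E\|\tilde a\|^2/J\le C\Delta$. By (7) and the triangle inequality,
$$c\|\mathbb E\tilde a\|/\sqrt J\le\|(\mathbb E\tilde a)^\top h\|_{L^1(\gamma)}\le2\Delta+CV\le C\Delta .$$
Lemma C.1 now gives $\Delta\ge c\min(B/\sqrt J,\,J/K)$. Take $J=\lceil(BK)^{2/3}\rceil$.

Both choices satisfy $J\ge4B^2$ because $K\ge16B^2$. ∎

**Proof of Lemma C.1.** Given the algorithm's internal randomness, the draws have density $\prod_ke^{(\theta-\nu_k)^\top h(x_k)}/Z_{\theta-\nu_k}$ with respect to $\gamma^{\otimes K}$. The score in $\theta$ is $U=\sum_k(h(x_k)-m(\nu_k))$. It is a bounded sum of martingale differences, with $\mathbb E\|U\|^2\le K$. Thus $M(\theta)=\mathbb E_\theta\tilde\nu$ is continuously differentiable and
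$$\operatorname{div}M(\theta)=\mathbb E[(\tilde\nu-\theta)^\top U]\le\sqrt{K\,\mathbb E\|\tilde a\|^2}.$$
If the first alternative fails everywhere, the outward component of $M$ on the sphere $\|\theta\|=B$ is at least $B/2$. By the divergence theorem, the average of $\operatorname{div}M$ over the ball is then at least $J/2$. This gives the second alternative. ∎

## D Proofs from Section 3.3

**Proof of Theorem 3.3.** We have $\beta\ge B^2$, and $\beta$ exceeds any required absolute constant. The quantities $1/r$, $L^L$, and $n/\beta$ are at most $\exp(C\sqrt{\log\beta}\log\log\beta)$, while $1/r$ exceeds every fixed power of $\log\beta$. There are at most $C(B/r)\log\beta\le\beta$ stages, and $\mathrm{Est}(L)$ uses at most $L^L$ batches. This proves the bound on oracle calls.

*Regularization path.* Optimality gives $\nu_{(b)}=b\,m(\nu_{(b)})$ and $\|\nu_{(b)}\|\le\min(b,B)$. Differentiating,
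$$d\nu_{(b)}/d\log b=(\mathrm I+b\Sigma(\nu_{(b)}))^{-1}\nu_{(b)},$$
so $\nu_{(b)}$ moves by at most $r/10$ per stage. Write $\pi_b$ for the tilt at $\nu_{(b)}$. By (1),
$$\mathrm{KL}(\pi_\beta\|\mu^\star)\le(\nu^\star-\nu_{(\beta)})^\top\nu_{(\beta)}/\beta\le B^2/(4\beta).\tag{9}$$

*One stage.* Write $d\pi_b/d\mu_w=e^{-u^\circ}$ with $u^\circ=\phi^\top\theta^\circ$, where the last $J$ coordinates of $\theta^\circ$ are $\nu_{(b)}-w$. Call $w$ *warm for $b$* if
$$\|w-\nu_{(b)}\|\le12\sqrt\beta\qquad\text{and}\qquad(\mu_w+\pi_b)(|u^\circ|>r)\le\beta^{-7}.$$
By (1), the initial $w$ is warm. Let $S=\mathbb E_{\mu_w}\phi\phi^\top$, $H=S+\Lambda$, and $\|v\|_H^2=v^\top Hv$. Call a batch *good* if its average $S'$ of $\phi\phi^\top$ satisfies $-rH\preceq S'-S\preceq rH$.

**Lemma D.1.** *A batch is good with probability at least $1-\beta^{-20}$. Condition on a warm $w$ and a good pilot batch, and let $\Theta\sim\mathrm{Est}(L)$. There is a mean-zero vector $\Xi$, determined by the same batches as $\Theta$, such that:*

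*(a) $\mathbb E\exp(r^{-3/2}|\phi(x)^\top\Xi|)\le2e$ for every $x$;*

*(b) with probability at least $1-\beta^{-5}$, both $\|\Theta-\theta^\circ\|_H\le11$ and $\sup_x|\phi(x)^\top(\Theta-\theta^\circ-\Xi)|\le\beta^{-5}$.*

For $z=\phi^\top\Xi$, part (a) implies
$$\mathbb E\big[e^{|z(x)|}\mathbf 1(|z(x)|>r/10)\big]\le\beta^{-20}\qquad\text{for every }x.\tag{10}$$

We also need an expansion of $F$. Let $P(u)=\sum_{k=0}^L(-[u])^k/k!$. Given $z^1,\dots,z^L$, define
$$\tilde F=P(u^\circ)+\sum_{j=1}^LW_jz^j,\qquad W_j=\sum_{k=j}^L\frac{(-1)^k}{k!}[u^\circ]^{k-j}\prod_{i<j}[u^\circ+z^i].$$
Each $W_j$ depends only on $u^\circ$ and the earlier $z^i$, and $\sum_j\sup|W_j|\le e^{2r}$. Telescoping the products shows that
$$F(u^\circ+z^1,\dots,u^\circ+z^L)=\tilde F\qquad\text{if }|u^\circ|,|z^1|,\dots,|z^L|\le r.\tag{11}$$
If $w$ is warm, then
$$\mathbb E_{\mu_w}|P(u^\circ)-e^{-u^\circ}|\le r^L+2\beta^{-7}\le3\beta^{-7}.\tag{12}$$

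*Warmness propagates.* Let $w^+,b^+$ be the next values of $w,b$. On the event in (b), $\|w^+-\nu_{(b)}\|\le11\sqrt b$, and the projection is inactive. This gives the norm condition for $b^+$. Moreover, $\mu_{w^+}\propto e^{-z+\delta}\pi_{b^+}$ for a function $\delta$ with $|\delta|\le\beta^{-5}+r/10$.

Let $\mathcal A=\{|z|>r/10\}$. By (10) and Markov's inequality, $\int_{\mathcal A}e^{|z|}d\pi_{b^+}\le\beta^{-10}$ with probability at least $1-\beta^{-10}$. Off $\mathcal A$ we have $|z-\delta|\le r/4$, so the normalizing constant then lies in $[e^{-r/2},e^{r/2}]$. Hence the log density ratio is at most $r$ in absolute value off $\mathcal A$, and both measures give $\mathcal A$ mass at most $2\beta^{-10}$. Thus $w^+$ is warm for $b^+$.

By a union bound, step 3 starts with a warm $w$ and a good pilot batch with probability at least $1-\beta^{-3}$. Condition on such a pair.

*Rejection step.* In one trial, let $a$ be the random acceptance probability and let $z^j=\phi(x)^\top\Xi^j$. The $\Xi^j$ are independent and centered, so $\mathbb E[\tilde F\mid x]=P(u^\circ(x))$. Part (a) gives $\mathbb E\tilde F^2\le C$.

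The function $F$ is $e^{2r}$-Lipschitz in the maximum norm. By (b), (10), and (11), $|2a-\tilde F|\le2\beta^{-5}$ outside an event of probability $2L\beta^{-5}$. Cauchy–Schwarz on that event and (12) yield
$$\mathbb E_{x\sim\mu_w}\big|2\,\mathbb E[a\mid x]-e^{-u^\circ(x)}\big|\le\beta^{-2}.$$
The trials are independent, each succeeds with probability at least $0.4$, and an accepted point has law within $C\beta^{-2}$ of $\pi_\beta$ in total variation. The unconditional output law $Q$ therefore satisfies $\mathrm{TV}(Q,\pi_\beta)\le C\beta^{-2}$.

*From TV to KL.* Since $\|w\|\le12\sqrt\beta$ on every run, (1) gives $q:=dQ/d\pi_\beta\le e^{C\sqrt\beta}$. Using $q\log q\le(q-1)_+(1+\log\sup q)$, we get $\mathrm{KL}(Q\|\pi_\beta)\le C\beta^{-3/2}$. Since $|\log(d\pi_\beta/d\mu^\star)|\le4B$, it follows from (9) that
$$\mathrm{KL}(Q\|\mu^\star)\le C\beta^{-3/2}+B^2/(4\beta)+CB\beta^{-2}\le B^2/\beta=\epsilon .\qquad∎$$

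**Proof of Lemma D.1.** For $v=(v_0,v')$,
$$|v^\top\phi(x)|\le|\mathbb E_{\mu_w}v^\top\phi|+2\|v'\|\le\sqrt\kappa\,\|v\|_H .$$
Change coordinates by $\phi\mapsto H^{-1/2}\phi$ and $\theta\mapsto H^{1/2}\theta$. Then $H=\mathrm I$ and $\|\phi\|^2\le\kappa$. Also $\|S\|=1$, because $\Lambda$ has a kernel.

*Good batches.* We use the intrinsic matrix Bernstein inequality [16, Thm. 7.7.1]. If $X_i$ are independent, centered, symmetric matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+R/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big).$$
Take $X_i=(\phi_i\phi_i^\top-S)/n$, $R=\kappa/n$, $V=\kappa S/n$, and $t=r$. The failure probability is at most $8\kappa e^{-1/(4r)}\le\beta^{-20}$.

*Contraction.* Let $\hat H=\hat S+\Lambda$, so that $\|\hat H^{-1}\|\le2$. Since $\mathbb E_{\mu_w}[\phi e^{-u^\circ}]=\mathbb E_{\pi_b}\phi$ and $\nu_{(b)}=b\,m(\nu_{(b)})$, the recursion can be written as
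$$\mathcal T-\theta^\circ=\hat H^{-1}\Big(\hat S(\Theta^1-\theta^\circ)+\frac1n\sum_i\phi_iF_i-\mathbb E_{\mu_w}[\phi e^{-u^\circ}]\Big),\tag{13}$$
where $F_i$ is the value of $F$ at $x_i$.

On a good batch, $\|\frac1n\sum_i\phi_iy_i\|^2\le(1+r)\frac1n\sum_iy_i^2$ for all scalars $y_i$. The terms of (13) that are linear in $\Theta^1$ combine into the matrix $\hat S-S'$, of norm at most $2r$. The coordinatewise Lipschitz constants of $F-1+u^1$ sum to at most $e^{2r}-1$. Therefore, for arbitrary arguments,
$$\|\mathcal T(\theta^1,\dots,\theta^L)-\mathcal T(\vartheta^1,\dots,\vartheta^L)\|\le9r\max_j\|\theta^j-\vartheta^j\|.\tag{14}$$

*Construction of $\Xi$.* Define $\Xi$ on the same recursion tree as $\Theta$, with $\Xi=0$ at level $0$. At a node with children $\Xi^j$, put $z^j=\phi^\top\Xi^j$ and
$$\hat H\,\Xi=\frac1n\sum_i\phi_iP(u^\circ(x_i))-\mathbb E_{\mu_w}[\phi P(u^\circ)]+\mathbf 1(\text{batch good})\Big(\hat S\Xi^1+\frac1n\sum_{i,j}W_j(x_i)\phi_i\phi_i^\top\Xi^j\Big).$$
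This vector is centered by induction. We claim that at level $\ell$,
$$\log\mathbb Ee^{v^\top\Xi}\le30^\ell\|v\|^2/n\qquad\text{for }\|v\|\le n/(5^\ell\sqrt\kappa).\tag{15}$$

In $v^\top\Xi$, the coefficient $v_j$ of $\Xi^j$ depends only on the batch and on $\Xi^1,\dots,\Xi^{j-1}$. These coefficients satisfy
$$\sum_j\sup\|v_j\|\le2(1+r)(1+e^{2r})\|v\|\le5\|v\| .$$
Integrating out $\Xi^L,\dots,\Xi^1$ in this order contributes at most $25\cdot30^{\ell-1}\|v\|^2/n$ to (15). What remains is the centered sum of the independent terms $v^\top\hat H^{-1}\phi_iP(u^\circ(x_i))/n$. They are bounded by $1$, and their second moments sum to at most $5\|v\|^2/n$. This proves (15). Taking $v=\pm r^{-3/2}\phi(x)$ gives (a), and hence (10), at every level.

*Comparison.* The tree contains $\beta^{1+o(1)}$ sample points, each independent of the children of its node. By warmness, (10), and a union bound, the following holds with probability at least $1-\beta^{-5}$: all batches are good, and the condition in (11) holds at every sample point. On this event, (11)–(13) give, at every node,
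$$\mathcal T(\theta^\circ+\Xi^1,\dots,\theta^\circ+\Xi^L)=\theta^\circ+\Xi+e,\qquad e=\hat H^{-1}\mathbb E_{\mu_w}[\phi(P(u^\circ)-e^{-u^\circ})],$$
with $\|e\|\le\beta^{-6}$.

Warmness and (1) give $\|\theta^\circ\|_H^2\le(4+1/b)\cdot144\beta\le\beta^2$. Also $(9r)^L\le\beta^{-7}$. Iterating (14), we obtain at the root
$$\|\Theta-\theta^\circ-\Xi\|\le(9r)^L\|\theta^\circ\|+2\beta^{-6}\le3\beta^{-6}.$$
Multiplying by $\sqrt\kappa$ gives the second bound in (b). On the same event, (12) and (13) give $\|\mathcal T(\theta^\circ,\dots,\theta^\circ)-\theta^\circ\|\le5$ at every node, because $|P|\le e^{2r}$. Iterating (14) once more yields $\|\Theta-\theta^\circ\|\le11$. ∎

**Proof of Theorem 3.4.** Let $\alpha=1/\log K$ and $p=\alpha/(100K)$. Take four disjoint unit intervals on which $h$ equals $0$, $1$, $-1$, and $\alpha$, and call the last one $E$. For $t\in\{0,1,2\}$, instance $t$ has unnormalized density $1$, $\alpha p$, $\alpha p$, and $tp$ on these intervals, and zero elsewhere. Let $Z_t(\nu)$ be the integral of this density times $e^{-\nu h}$.

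The multiplier $\nu_t^\star$ solves $te^{-\alpha\nu}=2\sinh\nu$. For large $K$, we have $\nu_0^\star=0$, $0\le\nu_1^\star\le0.49$, and $0.8\le\nu_2^\star\le1$, so Assumption 2.1 holds. The target masses of $E$ are $q_t=tpe^{-\alpha\nu_t^\star}/Z_t(\nu_t^\star)$, where $1\le Z_t(\nu_t^\star)\le1+Cp$. Hence
$$q_t\le tp,\qquad2q_1-q_2\ge\alpha p/2.\tag{16}$$

No tilt can make $E$ much more likely. Indeed, $Z_1(\nu)\ge1+\alpha pe^{-\nu}\ge(\alpha pe^{-\nu})^\alpha$ and $\alpha p\ge K^{-2}$. Thus, for every $\nu$,
$$Z_2(\nu)/Z_1(\nu)=1+pe^{-\alpha\nu}/Z_1(\nu)\le1+8p .$$

Let $Q_t$ be the probability that the sampler returns a point of $E$ on instance $t$. A transcript with no draw in $E$ is at least as likely for $t=0$ as for $t=1$. A transcript with a draw in $E$ is more likely for $t=2$ than for $t=1$, by a factor of at least $2(1+8p)^{-K}\ge2(1-0.08\alpha)$. Therefore
$$Q_2\ge2(1-0.08\alpha)(Q_1-Q_0).$$

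If $|Q_t-q_t|\le\alpha p/20$ for all three values of $t$, this gives $2q_1-q_2\le0.41\alpha p$, contradicting (16). So $|Q_t-q_t|>\alpha p/20$ for some $t$. The KL divergence dominates the squared Hellinger distance, so the error on that instance is at least
$$(\sqrt{Q_t}-\sqrt{q_t})^2\ge c\alpha^2p\ge c/(K\log^3K).\qquad∎$$
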